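# Averaging the Best Fits of the Resampling Algorithm for τ-Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The resampling algorithm for τ-, S- and least median of squares regression scores $N$ elemental fits and returns the best one. We study the mean of the best $k=\lceil\alpha N\rceil$. We assume a fixed dimension $p$, smooth symmetric unimodal errors, carriers with second moments, and $k\to\infty$. We bound the error of this mean when a fraction $\varepsilon\to0$ of the sample is replaced arbitrarily, without knowledge of the subsamples drawn. The bound is sharp whenever $\alpha^{1/p}$ is of larger order than the error of the exact estimator. For fixed $\alpha<2^{-p}$ and $N\ge n$, the mean keeps breakdown point $1/2$ with high probability and has error $O_p(n^{-1/2}+\varepsilon)$. A single fit needs $N$ of order $n^{p/2}$ to reach $n^{-1/2}$, and the exact minimizer has bias of order $\sqrt\varepsilon$. At the normal model, with $\alpha^{1/p}$ fixed, the asymptotic variance of the mean stays bounded as $p$ grows.

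**Key Words**

Elemental fits; resampling; robust regression; breakdown point; contamination bias; order of convergence.

## 1 Introduction

Least median of squares (LMS), S- and τ-estimates are usually approximated by the algorithm of Rousseeuw (1984). It fits $N$ hyperplanes exactly to random subsamples of size $p$ and returns the one whose residuals have the smallest robust scale. Adrover and Bianco (1995) proved that the resampled τ-estimate keeps its breakdown point with high probability and is consistent if $N\to\infty$. For an order of convergence they assumed that some candidate lies within $O_p(n^{-1/2})$ of the true parameter.

That assumption is expensive. The nearest of $N$ elemental fits is at distance of order $N^{-1/p}$ (Hawkins and Olive, 2002), so any rule that returns one of them needs $N$ of order $n^{p/2}$. An unlimited search, moreover, only yields the exact estimator. Its maximum bias under contamination $\varepsilon$ is of order $\sqrt\varepsilon$ (Martin, Yohai and Zamar, 1989; Yohai and Zamar, 1993; Davies, 1993). For the LMS its order of convergence is $n^{-1/3}$ (Kim and Pollard, 1990; Davies, 1990).

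We ask how much is lost by discarding the runners-up. Let $T_n$ be the mean of the best $k=\lceil\alpha N\rceil$ fits, and put $\delta=\alpha^{1/p}$. Under the assumptions of Section 3, which include symmetric errors, $k\to\infty$ and $\varepsilon\to0$, we prove that

$$\|T_n-\theta_o\|=O_p(\Delta_n),\qquad \Delta_n=\frac{\delta}{\sqrt k}+\min(d_n,a_n)+\min\Big(\sqrt\varepsilon,\frac\varepsilon\delta\Big).\tag{1}$$

Here $d_n=a_n=n^{-1/2}$ for a smooth M-scale, while $d_n=n^{-1/3}$ and $a_n=(n\delta)^{-1/2}$ for a quantile scale such as that of the LMS. The bound is attained when $\delta\gg d_n+\sqrt\varepsilon$. Taking $\alpha$ fixed and $N=n$ therefore removes all three limitations above, with no further evaluation of the scale.

Averaging candidates is not a new idea. Mayo and Gray (1997) proposed trimmed averages of elemental fits, and Rais et al. (2017) showed experimentally that aggregating hypotheses improves RANSAC. Meunier et al. (2021) obtained the upper bound $\delta/\sqrt k$, plus a bias term, for the mean of the best points of a uniform search on a deterministic function.

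The closest statistical results are due to Jun, Pinkse and Wan (2011). By integrating a function of the LMS criterion over the parameter space, they obtained a root-$n$ normal estimator with maximal breakdown point and bounded gross error sensitivity. In Jun, Pinkse and Wan (2015) they obtained intermediate rates for cube root problems. The idea that integration repairs the LMS criterion is theirs, and $(n\delta)^{-1/2}$ is the counterpart of their rates. Other high breakdown estimators with bias of order $\varepsilon$ are given by Davies (1993), Maronna and Yohai (1993) and Simpson and Yohai (1998).

In our problem the averaging measure consists of finitely many fits. They share observations with each other and with the scale that ranks them, and they are themselves exposed to the outliers. To our knowledge, the following results are new:

- the limit laws of $T_n$, which show that $N$ of order $n$ suffices in every fixed dimension;
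- the sharp bound (1) under arbitrary replacement of observations;
- the behaviour of the asymptotic variance and of the influence function as $p$ grows.

The model is $y=x'\theta_o+u$, with $x\in\mathbb R^p$ and $u$ independent of $x$. We write $z=(x',y)'$ and $r(\theta)=y-x'\theta$. Expectations under the model and under the empirical distribution are denoted by $P$ and $P_n$.

A loss $\rho$ is called *smooth* if it is even and non-decreasing on $[0,\infty)$, satisfies $\rho(0)=0$ and $\rho(t)=1$ for $|t|\ge c$, and is absolutely continuous with a derivative $\psi$ of bounded variation. The jump loss is $\rho_J(t)=I(|t|>1)$, for which we take $c=2$. We always assume:

**A1.** $\rho_1$ is smooth (*case S*) or $\rho_1=\rho_J$ (*case J*).

**A2.** $\rho_2$ is smooth with $2\rho_2(t)-t\psi_2(t)\ge0$, or $\rho_2\equiv1$.

For $0<b<1$, the M-scale and the τ-scale of Yohai and Zamar (1988) are

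$$s_n(\theta)=\inf\{s>0:P_n\rho_1(r(\theta)/s)\le b\},\qquad \tau_n^2(\theta)=s_n^2(\theta)\,P_n\rho_2\big(r(\theta)/s_n(\theta)\big),$$

with $\tau_n=0$ if $s_n=0$. The choice $\rho_2\equiv1$ gives the S-estimate in case S. In case J with $b=1/2$ it gives the LMS.

For every sample,

$$s_n/C_o\le\tau_n\le s_n,\tag{2}$$

where $C_o$ depends only on the losses and $b$. To see this, take $t_o>0$ with $\rho_1(t_o)\le b/2$. Since $P_n\rho_1(2r/s_n)>b$, a fraction at least $b/2$ of the residuals satisfy $|r|>t_os_n/2$. Also $\rho_2(t_o/2)>0$, because $\rho_2(t)/t^2$ is non-increasing.

Draw $N$ subsamples of size $p$ independently and uniformly, and let $\theta_1,\dots,\theta_N$ be the exact fits. Give $\theta_j$ the score $\tau_n(\theta_j)$. A singular subsample receives the fit $0$ and the score $\infty$. Order the fits by score, breaking ties by order of drawing, and define

$$T_n=\frac1k\sum_{j=1}^k\theta_{(j)},\qquad k=\lceil\alpha N\rceil .$$

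The usual resampled estimate is the case $k=1$. Whenever at least $k$ subsamples are nonsingular, $T_n$ is regression, scale and affine equivariant.

Below, $B_\eta$ is the closed ball of radius $\eta$ about $0$, and $C$ denotes a constant that may change from line to line. Section 2 treats the breakdown point and Section 3 the asymptotic behaviour. The lemmas and the last theorem are proved in the Appendix.

## 2 Breakdown Point

Since $T_n$ is randomized, we use the probabilistic notion of breakdown of Maronna and Yohai (1993). The following theorem extends Theorem 1 of Adrover and Bianco (1995) from $k=1$ to any $k$.

**Theorem 1** *Let $Z_n$ be a sample in which any $p$ of the $x_i$ are linearly independent, and let $m<\min\{nb,\ n(1-b)-p+1\}$. There is a finite $K$, not depending on $N$ or $k$, with the following property. For every sample obtained by replacing $m$ points of $Z_n$,*

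$$\Pr(\|T_n\|\le K)\ge\Pr(\mathrm{Bin}(N,\beta)\ge k),\qquad \beta=\binom{n-m}{p}\Big/\binom np .$$

*If $b=1/2$ and $k/N\le(1-\eta)2^{-p}$ with $0<\eta<1$, this probability is at least $1-\exp(-\eta^22^{-p-1}N)$.*

**Proof:** Take $t_1>0$ with $\rho_1(t_1)\le b-m/n$. The contaminated M-scale at $\theta$ is at most $\max_i|r_i(\theta)|/t_1$, the maximum being over $Z_n$. By (2), all fits through $p$ retained points therefore have scores below a constant $K_1$.

By compactness there is $c_o>0$ such that, for every unit vector $\lambda$, at most $p-1$ of the original points satisfy $|x_i'\lambda|<c_o$. So at least $n-m-p+1>nb$ retained points satisfy $|r_i(\theta)|\ge c_o\|\theta\|-\max_j|y_j|$. The contaminated M-scale is then at least $(c_o\|\theta\|-\max_j|y_j|)/c$. By (2), every $\theta$ with score at most $K_1$ lies in a fixed ball $B_K$.

If at least $k$ subsamples contain only retained points, all the selected fits lie in $B_K$, and so does their mean. The number of such subsamples is $\mathrm{Bin}(N,\beta)$. For $b=1/2$ we have $\beta\ge((n-m-p+1)/n)^p>2^{-p}$, and Chernoff's inequality gives the last claim. □

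## 3 Asymptotic Theory

In this section the observations are i.i.d. from the model, and the following conditions hold.

**F1.** The density $f$ of $u$ is even and has a bounded continuous derivative, with $f'(t)<0$ for $t>0$.

**F2.** $E\|x\|^2<\infty$, and $\Pr(\lambda'x=0)=0$ for every $\lambda\ne0$.

We put $Q=Exx'$ and, by equivariance, $\theta_o=0$. The dimension is fixed. The quantities $N$, $\alpha$ and $m$ may depend on $n$, subject to

$$\alpha\le\alpha_o<1,\qquad k\to\infty,\qquad \varepsilon=m/n\to0 .$$

A *contamination* replaces at most $m$ observations by arbitrary points. It may depend on the whole sample and may be randomized, but it is independent of the subsamples drawn. The estimate $T_n$ is computed from the contaminated sample. A tilde marks other quantities computed from that sample.

We use the following notation.

| | $d_n$ | $a_n$ | $\sigma(\eta)$ | $\kappa_n$ |
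|---|---|---|---|---|
| case S | $n^{-1/2}$ | $n^{-1/2}$ | $\eta$ | $n^{-1}$ |
| case J | $n^{-1/3}$ | $(n\delta)^{-1/2}$ | $\eta^{1/2}$ | $n^{-3/4}\log n$ |

In both cases $\delta a_n=n^{-1/2}\sigma(\delta)$ and $\kappa_n=O(d_n^2)$. If $\delta/d_n\to\infty$, then $\kappa_n=o(\delta a_n)$.

Let $R_i(\theta,s)=P\rho_i(r(\theta)/s)$, let $s(\theta)$ solve $R_1(\theta,s)=b$, and write $s_o=s(0)$. Define

$$\tau^2(\theta)=s^2(\theta)R_2(\theta,s(\theta)),\qquad q(\theta)=\tau^2(\theta)-\tau^2(0).$$

Evaluating at $s=s(\theta)$, put $w_1(\theta)=-\partial_s(s^2R_2)/\partial_sR_1$ and $w_2(\theta)=s^2$. The influence function of $\tau^2(\theta)$ is

$$h_\theta(z)=\sum_{i=1}^2w_i(\theta)\Big[\rho_i\Big(\frac{r(\theta)}{s(\theta)}\Big)-R_i(\theta,s(\theta))\Big].$$

The function $h_0$ depends only on $u$, and we write it as $h(u)$. Finally, $\theta^*$ is the fit through $z_1,\dots,z_p$, and $\mu$ is its law.

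**Lemma 1** *The functions $s$ and $q$ are even and twice continuously differentiable, and $w_1,w_2>0$. We have $\theta'\nabla q(\theta)>0$ for $\theta\neq0$, and $q(\theta)\to\infty$ as $\|\theta\|\to\infty$. The Hessian of $q$ at $0$ is $2AQ$ for a constant $A>0$. The function $H(t)=Eh(u+t)$ is even and strictly increasing on $[0,\infty)$. The law $\mu$ has an even, positive, continuous density $f_\mu$.*

Let $D_\alpha=\{q\le t_\alpha\}$, where $t_\alpha$ is chosen so that $\mu(D_\alpha)=\alpha$. For a unit vector $\omega$, let $\theta(\omega,t)$ be the point of the ray through $\omega$ at which $q=t$. In these coordinates,

$$\mu(d\theta)=J(\omega,t)\,d\omega\,dt,\qquad J=\frac{f_\mu(\theta)\|\theta\|^p}{\theta'\nabla q(\theta)} .$$

Let $\Gamma_\alpha$ be the measure $\alpha^{-1}J(\omega,t_\alpha)\,d\omega$ on the boundary of $D_\alpha$. Define $\ell>0$ by $f_\mu(0)\,\mathrm{vol}\{v:v'Qv\le\ell^2\}=1$.

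**Lemma 2** *(a) We have $t_\alpha\asymp\delta^2$, and $\|\theta\|\asymp\delta$ on the boundary of $D_\alpha$. The measure $\Gamma_\alpha$ is symmetric and has total mass $\asymp\delta^{-2}$.*

*(b) Let $K$ satisfy $\{q\le2t_\alpha\}\subset B_{K\delta}$, let $\xi$ and $\phi$ be continuous on $B_K$, and let $\gamma\to0$. The set $D=\{\theta\in B_{K\delta}:q(\theta)\le t_\alpha+\delta^2\gamma\,\xi(\theta/\delta)\}$ satisfies $\mu(D\triangle D_\alpha)=O(\alpha\gamma)$ and*

$$\frac1\alpha\int\phi(\theta/\delta)(I_D-I_{D_\alpha})\,d\mu=\delta^2\gamma\int(\phi\xi)(\theta/\delta)\,\Gamma_\alpha(d\theta)+o(\gamma).$$

*(c) If $\alpha\to0$, the image of $\delta^2\Gamma_\alpha$ under $\theta\mapsto\theta/\delta$ tends to $p/(2A\ell^2)$ times the law of $\ell Q^{-1/2}\omega$, with $\omega$ uniform on the unit sphere. In polar coordinates, both the radius and the density converge uniformly.*

Ranking the fits by score is the same as ranking them by

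$$\tilde q(\theta)=\tilde\tau_n^2(\theta)-\tau^2(0)-P_nh_0 .$$

The next lemma compares $\tilde q$ with $q$. Put $W_n(\theta)=P_n(h_\theta-h_0)$.

**Lemma 3** *Fix $M$ and $K$.*

*(a) Uniformly on $B_M$, $\tilde q=q+W_n+O_p(\kappa_n+\varepsilon)$.*

*(b) Let $\delta\to0$ and $m\to\infty$, and let $\lambda$ be a unit vector. Suppose that the last $m$ observations $(x_i,u_i)$ are replaced by $(\lambda/\delta,\,u_i+1)$. Then, uniformly on $B_{K\delta}$,*

$$\tilde q(\theta)=q(\theta)+W_n(\theta)+\varepsilon H(1-\lambda'\theta/\delta)+O_p(\kappa_n)+o_p(\varepsilon).$$

*(c) For $\eta\le M$ and $\theta\in B_M$,*

$$P\sup_{\|\theta'-\theta\|\le\eta}|h_{\theta'}-h_\theta|^2\le C\sigma^2(\eta),\qquad E\sup_{B_\eta}|W_n|\le Cn^{-1/2}\sigma(\eta).\tag{3}$$

*If $\delta/d_n\to\infty$, the process $W_n(\delta v)/(\delta a_n)$, $v\in B_K$, is asymptotically uniformly equicontinuous.*

Let $\hat\mu$ and $\tilde\mu$ give mass $1/N$ to each nonsingular fit from the clean and the contaminated sample respectively, with the same subsamples of indices.

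**Lemma 4** *Let $\eta=\eta_n$ satisfy $n\eta\ge1$.*

*(a) For $1\le l\le p$, $\Pr(\theta^*\in B_\eta\mid z_1,\dots,z_l)\le(C\eta)^{p-l}$. If $\phi$ is nonrandom and $|\phi|\le I_D$ with $D\subset B_\eta$, then $\int\phi\,d\hat\mu$ has mean $\int\phi\,d\mu$ and variance at most $C\mu(D)(N^{-1}+\eta^{p-1}/n)$.*

*(b) If $\varepsilon=O(\eta)$, the total variation of $\tilde\mu-\hat\mu$ on $B_\eta$ is $O_p(\varepsilon\eta^{p-1})$.*

**Lemma 5** $\max_{j\le k}\|\theta_{(j)}\|=O_p(\delta+d_n+\sqrt\varepsilon)$.

The following lemma is the main step. To first order, noise and outliers in the scores affect $T_n$ only through an average over the boundary of $D_\alpha$.

**Lemma 6** *Suppose that $\delta/(d_n+\sqrt\varepsilon)\to\infty$, so that $\gamma=k^{-1/2}+a_n/\delta+\varepsilon/\delta^2\to0$.*

*(a) $T_n=O_p(\delta\gamma)$.*

*(b) Suppose also that $\varepsilon/\delta=o(\gamma)$. Suppose that, uniformly on every ball, $\tilde q(\delta v)-q(\delta v)=\delta^2\gamma\,(\zeta_n(v)+o_p(1))$, where $\zeta_n$ is bounded in probability and asymptotically uniformly equicontinuous. Then*

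$$T_n=\frac1\alpha\int_{D_\alpha}\theta\,d\hat\mu-\delta^2\gamma\int\theta\,\zeta_n(\theta/\delta)\,\Gamma_\alpha(d\theta)+o_p(\delta\gamma).$$

We now give the limit laws. Define $\varphi_\alpha=\varphi_\alpha^{(1)}+\varphi_\alpha^{(2)}$ by

$$\varphi^{(1)}_\alpha(z)=\frac p\alpha E\big[\theta^*I_{D_\alpha}(\theta^*)\mid z_1=z\big],\qquad \varphi^{(2)}_\alpha(z)=-\int\theta\,h_\theta(z)\,\Gamma_\alpha(d\theta).$$

The first term is the effect of an observation on the fits, and the second is its effect on the scores. Let $\mathcal K$ be the density of one coordinate of a uniform point in the unit ball of $\mathbb R^p$.

**Theorem 2** *Suppose that $\varepsilon=0$, $\delta/d_n\to\infty$ and $\alpha\to\alpha_\infty\in[0,1)$. Then $\sup\|\varphi_\alpha\|\le C/\delta$ and*

$$T_n=M_n+P_n\varphi_\alpha+o_p(\delta k^{-1/2}+a_n).$$

*The term $\sqrt k\,M_n/\delta$ is asymptotically $N(0,\Sigma)$ and asymptotically independent of the sample, where $\Sigma=\lim\alpha^{-1}\delta^{-2}\int_{D_\alpha}\theta\theta'\,d\mu$ is positive definite. The term $P_n\varphi_\alpha$ has the following limits in distribution.*

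*(a) If $\alpha_\infty>0$, then $\sqrt n\,P_n\varphi_\alpha\to N(0,V)$, where $V=P\varphi_{\alpha_\infty}\varphi_{\alpha_\infty}'\neq0$.*

*(b) If $\alpha_\infty=0$ in case S, then*

$$\sqrt n\,P_n\varphi_\alpha\to N\Big(0,\frac{Eh'(u)^2}{4A^2}\,Q^{-1}\Big).$$

*(c) If $\alpha_\infty=0$ in case J, then*

$$\sqrt{n\delta}\,P_n\varphi_\alpha\to N\Big(0,\ \frac{w_1^2(0)f(s_o)\int\mathcal K^2}{2A^2\ell}\;Q^{-1}E\Big[\frac{xx'}{(x'Q^{-1}x)^{1/2}}\Big]Q^{-1}\Big).$$

**Proof:** By Lemma 3, Lemma 6(b) applies with $\delta^2\gamma\,\zeta_n(v)=W_n(\delta v)$. Since $\Gamma_\alpha$ is symmetric, the second term in that expansion equals $P_n\varphi_\alpha^{(2)}$.

Write the first term as $U_n+M_n$, where $U_n$ is its conditional mean given the sample. Given the sample, $\sqrt k\,M_n/\delta$ is a sum of $N$ i.i.d. centred vectors of size $O(k^{-1/2})$. By Lemma 4(a), its conditional covariance tends to $\Sigma$ in probability. Lindeberg's theorem, applied conditionally, gives the claims about $M_n$.

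The term $U_n$ is a centred U-statistic with projection $P_n\varphi_\alpha^{(1)}$. By the decomposition of Hoeffding (1948) and Lemma 4(a),

$$E\|U_n-P_n\varphi_\alpha^{(1)}\|^2\le C\frac{\delta^2}{\alpha}\sum_{l=2}^pn^{-l}\delta^{p-l}=O(n^{-2}).$$

Lemma 4(a) also gives $\sup\|\varphi_\alpha^{(1)}\|\le C$ and $P\|\varphi_\alpha^{(1)}\|^2\le C\delta$. Lemma 2(a) gives $\sup\|\varphi^{(2)}_\alpha\|\le C/\delta$. This proves the representation, and shows that $\varphi^{(1)}_\alpha$ is negligible in (b) and (c).

(a) By (3) and the continuity of $\theta(\omega,t)$ and $J$, we have $\varphi_\alpha\to\varphi_{\alpha_\infty}$ in $L^2(P)$. The central limit theorem follows.

To see that $V\ne0$, note that $h_\theta(z)\le h_{-\theta}(z)$ whenever $y\,x'\theta>0$. By the symmetry of $\Gamma_\alpha$, this gives $y\,x'\varphi^{(2)}_\alpha(z)\ge0$. Also $y\,x'\varphi_\alpha^{(1)}(z)=(p/\alpha)\,y^2\Pr(\theta^*\in D_\alpha\mid z_1=z)$, which is not almost surely zero.

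(b) The functions $w_i$, $s$ and $R_i(\theta,s(\theta))$ are even, so their gradients vanish at $0$. By dominated convergence, $h_\theta-h_0=-h'(u)x'\theta+o(\|\theta\|)$ in $L^2(P)$. Lemma 2(c) and $E\omega\omega'=I/p$ give $\varphi_\alpha^{(2)}\to Q^{-1}x\,h'(u)/(2A)$ in $L^2(P)$.

(c) Since $s(\theta)-s_o=O(\|\theta\|^2)$, we have in $L^2(P)$

$$h_\theta-h_0=w_1(0)\big[I(|u-x'\theta|>s_o)-I(|u|>s_o)\big]+O(\|\theta\|).$$

By (3), replacing $\Gamma_\alpha$ by the rescaled limit in Lemma 2(c) changes $\varphi_\alpha^{(2)}$ by $o(\delta^{-1/2})$ in $L^2(P)$. Put $\bar x=Q^{-1/2}x$. The identity $pE[\omega_1I(\omega_1>t)]=\mathcal K(t)$ then gives

$$\varphi^{(2)}_\alpha=\frac{w_1(0)}{2A\ell\delta}\,\frac{Q^{-1/2}\bar x}{\|\bar x\|}\Big[\mathcal K\Big(\frac{u-s_o}{\delta\ell\|\bar x\|}\Big)-\mathcal K\Big(\frac{u+s_o}{\delta\ell\|\bar x\|}\Big)\Big]+o(\delta^{-1/2}).$$

Given $x$, the mean square of the bracket divided by $\delta$ is at most $C\|\bar x\|$, and it tends to $2f(s_o)\ell\|\bar x\|\int\mathcal K^2$. Dominated convergence gives the covariance. Lindeberg's condition holds because $\sqrt\delta\,\|\varphi_\alpha\|\le C\delta^{-1/2}=o(\sqrt n)$. □

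The next theorem gives the order of convergence under contamination.

**Theorem 3** *Let $\Delta_n$ be as in (1).*

*(a) For every sequence of contaminations, $\|T_n\|=O_p(\Delta_n)$.*

*(b) If $\delta/(d_n+\sqrt\varepsilon)\to\infty$, there is $c_1>0$ such that $\liminf_n\sup\Pr(\|T_n\|>c_1\Delta_n)>0$, the supremum being over contaminations.*

**Proof:** (a) Passing to subsequences, we may assume that $\delta/(d_n+\sqrt\varepsilon)$ either tends to infinity or is bounded. In the first case $\Delta_n=\delta\gamma$ for large $n$, and Lemma 6(a) applies.

In the second case, Lemma 5 gives $T_n=O_p(d_n+\sqrt\varepsilon)$. If $d_n\ge\sqrt\varepsilon$, then $\delta=O(d_n)$ and so $d_n=O(a_n)$. Otherwise $\delta=O(\sqrt\varepsilon)$ and so $\sqrt\varepsilon=O(\varepsilon/\delta)$. Either way $d_n+\sqrt\varepsilon=O(\Delta_n)$.

(b) It suffices to find, within any subsequence, a further subsequence and contaminations for which $T_n/\Delta_n$ does not tend to $0$ in probability. We may assume that $\alpha\to\alpha_\infty$.

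If $\varepsilon/\delta=O(\delta k^{-1/2}+a_n)$, leave the sample unchanged. By Theorem 2, $T_n/\Delta_n$ has a nonzero normal limit along a subsequence. So assume that $\varepsilon/\delta$ is of larger order than $\delta k^{-1/2}+a_n$. Then $\Delta_n\sim\varepsilon/\delta$ and $m\to\infty$.

Suppose first that $\alpha_\infty>0$. Take $\bar\theta$ with $\|\bar\theta\|=\varepsilon/(2f(0)E\|x\|)$. The models with parameters $0$ and $\bar\theta$ are at total variation distance at most $f(0)E|x'\bar\theta|\le\varepsilon/2$. Samples from them can therefore be coupled so that they differ in at most $m$ places with probability tending to one. On that event, use the second sample as the contamination. By equivariance and part (a) for clean samples, $T_n=\bar\theta+o_p(\varepsilon)$.

Suppose now that $\alpha_\infty=0$, and use the contamination of Lemma 3(b). Then $\gamma\sim\varepsilon/\delta^2$, and Lemma 6(b) applies with $\zeta_n(v)=H(1-\lambda'v)$. The first term of its expansion is $o_p(\varepsilon/\delta)$ by Lemma 4(a). By Lemma 2(c), with $v=\ell Q^{-1/2}\omega$,

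$$\frac\delta\varepsilon\,\lambda'T_n\to-\frac p{2A\ell^2}\,E\big[\lambda'v\,H(1-\lambda'v)\big]\quad\text{in probability.}$$

This limit is positive, since $v$ is symmetric and $H(1-t)<H(1+t)$ for $t>0$. □

Theorems 1 to 3 give at once the following consequences.

**Corollary 1** *(i) Let $b=1/2$, fix $\alpha<2^{-p}$, and let $N\ge n$. In both cases S and J, $T_n$ withstands any $m<n/2-p+1$ replacements, in the sense of Theorem 1, with probability at least $1-e^{-N/C}$ for large $N$. For $\varepsilon\to0$,*

$$\|T_n\|=O_p(n^{-1/2}+\varepsilon).$$

*If $\varepsilon=0$ and $n/N\to\lambda_o$, then $\sqrt n\,T_n\to N\big(0,\ V+\lambda_o\alpha^{-2}\int_{D_\alpha}\theta\theta'\,d\mu\big)$.*

*(ii) In case S, let $N/n\to\infty$ and let $\alpha\to0$ slowly enough that $\delta\sqrt n\to\infty$ and $n\delta^2/k\to0$. Without contamination, $\sqrt n\,T_n$ has the limit in Theorem 2(b). With contamination, $\|T_n\|=O_p(n^{-1/2}+\varepsilon/\delta)$.*

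The limit in (ii) is the one that Yohai and Zamar (1988) found for the exact τ-estimate. So slightly more than $n$ subsamples recover its efficiency.

**Remark 1** *For $p\ge2$, the term $\delta/\sqrt k\sim\alpha^{1/p-1/2}N^{-1/2}$ is at least of order $N^{-1/2}$. In the range of Theorem 3(b), the rate $n^{-1/2}$ therefore requires $N$ of order at least $n$. We prove no lower bound outside that range. Symmetry of the errors is what centres $D_\alpha$ at $\theta_o$, and we claim no asymptotic result without it.*

**Remark 2** *For fixed $\alpha$ and $N\ge n\log n$, Theorem 3(a) holds even if the contamination is chosen after seeing the subsamples. Independence is used only in Lemma 4(b), here with $\eta\asymp1$. By Chernoff's inequality, with probability tending to one every index belongs to at most $CN/n$ subsamples. Any $m$ indices then meet at most $C\varepsilon N$ subsamples, which is the required bound.*

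The constants above may depend on $p$, and $\alpha$ is exponentially small in $p$. Our last theorem shows that at the normal model this does not damage the asymptotic variance or the influence function.

**Theorem 4** *Let $x\sim N(0,I_p)$ and $u\sim N(0,1)$. Fix the losses, $b$ and $\delta\in(0,1)$, and put $\alpha=\delta^p$. Then $V=v_pI_p$. With $C$ independent of $p$,*

$$\sup\|\varphi_\alpha\|\le C\sqrt p,\qquad \Sigma\le(C/p)\,I_p .$$

*As $p\to\infty$, $v_p\to E\chi_\delta(u)^2$, where, with $Z\sim N(0,1)$,*

$$\chi_\delta(y)=\frac y\delta\exp\Big(-\frac{(1-\delta^2)y^2}{2\delta^2}\Big)+\frac{\sqrt{1-\delta^2}}{2\delta\,\tau^2(0)}\,E\Big[Z\,h\big(\sqrt{1-\delta^2}\,y+\delta Z\big)\Big].$$

**Remark 3** *In Theorem 4, $n\to\infty$ first and $p\to\infty$ afterwards. In that sense, about $\delta^{-p}n/p$ subsamples give an efficiency bounded below uniformly in $p$. For the LMS and $\delta=1/2$, the two terms of $\chi_\delta$ have second moments $0.216$ and $1.196$ and mean product $0.484$. Hence $1/E\chi_\delta^2\approx0.42$. For $\delta$ slightly below $1/2$ and $N/n\to\infty$, the mean of the best LMS fits thus combines breakdown point $1/2$ with a limiting efficiency near $42\%$. The exact LMS has efficiency $0$, and S-estimates with this breakdown point cannot exceed $33\%$ (Hössjer, 1992).*

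## 4 Appendix

We use three standard facts about empirical processes.

**E1.** If $g$ has bounded variation, then $\sup_{\theta,s}|(P_n-P)g(r(\theta)/s)|=O_p(n^{-1/2})$. Indeed, up to a constant, $g(r(\theta)/s)$ is a finite signed mixture of indicators of half-spaces. This is the argument of Lemma 1 of Adrover and Bianco (1995).

**E2.** Over the sets of a Vapnik–Chervonenkis class that have probability at most $\eta$, the supremum of $|P_n-P|$ is $O_p((\eta\log n/n)^{1/2}+\log n/n)$. See Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

**E3.** Let $g_{n,v}$, $v\in B_K$, satisfy $g_{n,0}=0$ and $P\sup_{\|v'-v\|\le\eta}|g_{n,v'}-g_{n,v}|^2\le C\eta$. Then $E\sup_v\sqrt n\,|(P_n-P)g_{n,v}|$ is bounded by a constant depending only on $C$, $K$ and $p$. If also $\sup|g_{n,v}|=o(\sqrt n)$, the process $\sqrt n(P_n-P)g_{n,v}$ is asymptotically uniformly equicontinuous. These follow from Theorems 2.14.2 and 2.11.23 of van der Vaart and Wellner (1996), since $O(\eta^{-p})$ brackets of size $O(\eta^{1/2})$ cover the class.

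**Proof of Lemma 1:** Let $F$ be the distribution function of $u$. Then $R_i(\theta,s)=Eg_i(x'\theta,s)$, where

$$g_i(t,s)=\int_{(0,c]}[1-F(t+sv)+F(t-sv)]\,d\rho_i(v).$$

When $\rho_2\equiv1$, take $g_2\equiv1$ and $d\rho_2=0$.

By F1, $g_i$ is even in $t$ and has bounded continuous derivatives of orders one and two. By F2, $R_i$ is twice continuously differentiable. Since $\partial_sR_1<0$, the same is true of $s(\theta)$ and $q$. Next,

$$\partial_s(s^2R_2)=s\,P\big[2\rho_2(r/s)-(r/s)\psi_2(r/s)\big]>0,$$

because the integrand is nonnegative and equals $2$ when $|r|>cs$. So $w_1>0$.

Implicit differentiation gives

$$\nabla q(\theta)=\sum_iw_i(\theta)\,E\big[x\,\partial_tg_i(x'\theta,s(\theta))\big],\qquad \partial_tg_i=\int[f(t-sv)-f(t+sv)]\,d\rho_i(v).$$

The last integral has the sign of $t$, strictly so for $i=1$. This proves the claims about $\theta'\nabla q$ and $H$. It also gives the Hessian, with $A=-\sum_iw_i(0)\int f'(s_ov)\,d\rho_i(v)>0$.

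If $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|$ converges, then $|r(\theta_j)|\to\infty$ almost surely by F2. Therefore, for each $t$,

$$\Pr(|r(\theta)|\le t)\to0\quad\text{as }\|\theta\|\to\infty.\tag{4}$$

So $s(\theta)\to\infty$, and $q(\theta)\to\infty$ by the population version of (2).

Finally, let $X$ be the matrix with rows $x_1',\dots,x_p'$. A change of variables gives $f_\mu(\theta)=E[|\det X|\prod_if(x_i'\theta)]$, which has the stated properties. □

**Proof of Lemma 2:** By Lemma 1, the functions $\|\theta(\omega,t)\|/t^{1/2}$ and $J(\omega,t)/t^{p/2-1}$ extend positively and continuously to $t=0$. Their values there are those obtained by replacing $q$ with $A\theta'Q\theta$ and $f_\mu$ with $f_\mu(0)$. Since $t_\alpha$ is bounded, $\alpha\asymp t_\alpha^{p/2}$, and (a) follows.

For the quadratic function and the constant density, $t_\alpha=A\ell^2\delta^2$ and the mass of $\{q\le t\}$ is proportional to $t^{p/2}$. The conditional law on a level surface is the linear image of the uniform law on a sphere. This gives (c).

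For (b), note that $t=t_\alpha(1+O(\gamma))$ on $D\triangle D_\alpha$. In this range, uniformly in $\omega$, the point $\theta(\omega,t)/\delta$ changes by $o(1)$ and $J$ by a factor $1+o(1)$. Hence on each ray, up to a set of values of $t$ of length $o(\delta^2\gamma)$, $D\triangle D_\alpha$ is the interval between $t_\alpha$ and $t_\alpha+\delta^2\gamma\,\xi(\theta(\omega,t_\alpha)/\delta)$. Integrating over $t$ and $\omega$ gives (b). □

**Proof of Lemma 3:** Put $G_i(\theta,s)=(\tilde P_n-P)\rho_i(r(\theta)/s)$ and $\eta=n^{-1/2}+\varepsilon$. By E1, $\sup|G_i|=O_p(\eta)$. Since $\partial_sR_1$ is bounded away from zero on compact sets, $\tilde s_n(\theta)-s(\theta)=O_p(\eta)$ uniformly on $B_M$.

Fix a large $L$. Let $\Omega$ be the supremum of $|G_i(\theta,s)-G_i(\theta,s(\theta))|$ over $i=1,2$, $\theta\in B_M$ and $|s-s(\theta)|\le L\eta$. In this range of $s$,

$$\tilde P_n\rho_1(r(\theta)/s)-b=\partial_sR_1(\theta,s(\theta))\,(s-s(\theta))+G_1(\theta,s(\theta))+O(\eta^2+\Omega).$$

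The left side is positive for $s<\tilde s_n(\theta)$ and nonpositive for $s>\tilde s_n(\theta)$. Hence $\tilde s_n-s=-G_1/\partial_sR_1+O_p(\eta^2+\Omega)$. Substituting in $\tilde\tau_n^2=\tilde s_n^2\,[R_2(\theta,\tilde s_n)+G_2(\theta,\tilde s_n)]$ gives, uniformly on $B_M$,

$$\tilde\tau_n^2(\theta)=\tau^2(\theta)+\tilde P_nh_\theta+O_p(\eta^2+\Omega).\tag{5}$$

Consider the contribution of $P_n-P$ to $\Omega$. For a smooth loss it is $O_p(n^{-1/2}\eta)$, by E1 applied to $t\psi(t)$. For the jump loss it is $O_p((\eta\log n/n)^{1/2}+\log n/n)$, by E2 applied to the sets $\{s<|r(\theta)|\le s'\}$. Since

$$(\varepsilon\log n/n)^{1/2}\le\varepsilon/\log n+(\log n)^2/n,$$

this contribution is $O_p(\kappa_n)+o_p(\varepsilon)$ in both cases S and J.

(a) The measure $\tilde P_n-P_n$ contributes $O(\varepsilon)$ both to $\Omega$ and to $\tilde P_nh_\theta$. The claim follows from (5).

(b) Apply E1 to the $m$ removed points and to the $m$ inserted points. Uniformly in $\theta$ and $s$,

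$$(\tilde P_n-P_n)\rho_i(r(\theta)/s)=\varepsilon\,[g_i(1-\lambda'\theta/\delta,s)-R_i(\theta,s)]+o_p(\varepsilon).$$

The bracket is uniformly Lipschitz in $s$, so the contribution to $\Omega$ is $o_p(\varepsilon)$. On $B_{K\delta}$ the same formula gives $(\tilde P_n-P_n)h_\theta=\varepsilon H(1-\lambda'\theta/\delta)+o_p(\varepsilon)$. Now use (5).

(c) The functions $w_i$, $s$ and $R_i(\theta,s(\theta))$ are locally Lipschitz. For a smooth loss, $\psi(t)$ and $t\psi(t)$ are bounded. So moving $\theta$ by at most $\eta$ changes $\rho(r(\theta)/s(\theta))$ by at most $C(1+\|x\|)\eta$. For the jump loss, a change requires $\big||r(\theta)|-s(\theta)\big|\le C(1+\|x\|)\eta$, an event of probability at most $C\eta$. This proves the first inequality in (3).

For the remaining claims, apply E3 to $(h_{\eta v}-h_0)/\sigma(\eta)$. When $\eta=\delta$ and $\delta/d_n\to\infty$, these functions are bounded by $C/\sigma(\delta)=o(\sqrt n)$. □

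**Proof of Lemma 4:** (a) If a fit lies in $B_\eta$, each of its points satisfies $|y_i|\le\eta\|x_i\|$. This event has probability at most $2f(0)\eta E\|x\|$, which proves the first claim.

The conditional variance of $\int\phi\,d\hat\mu$ given the sample has mean at most $\mu(D)/N$. The conditional mean is a U-statistic of order $p$. By Hoeffding's formula, its variance is at most

$$C\sum_{l=1}^pn^{-l}E\big[\Pr(\theta^*\in D\mid z_1,\dots,z_l)^2\big]\le C\mu(D)\sum_{l=1}^pn^{-l}\eta^{p-l}\le C\mu(D)\eta^{p-1}/n .$$

(b) The number $n_\eta$ of original points with $|y_i|\le\eta\|x_i\|$ is $O_p(n\eta)$. Consider a subsample that contributes differently to $\hat\mu$ and $\tilde\mu$ on $B_\eta$. It contains a replaced index, and all its other indices are replaced or among these $n_\eta$. There are at most $m(m+n_\eta)^{p-1}$ such subsamples, which is a fraction $O_p(\varepsilon\eta^{p-1})$ of all subsamples. Apply Markov's inequality conditionally on the two samples. □

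**Proof of Lemma 5:** Put $\delta_*=\delta+d_n+\sqrt\varepsilon$. Since $f_\mu$ is positive and continuous and $\alpha\le\alpha_o$, there is $K_1\ge1$ such that $\eta=K_1\delta_*$ satisfies $\mu(B_\eta)\ge(1+1/K_1)\alpha$.

We have $\mu(B_\eta)\asymp\eta^p$, $N\eta^p\to\infty$, $n\eta\to\infty$ and $\varepsilon/\eta\to0$. By Lemma 4, $\tilde\mu(B_\eta)/\mu(B_\eta)\to1$ in probability. So with probability tending to one, $B_\eta$ contains at least $k$ fits.

Since $n^{-1/2}\sigma(\eta)\le\eta^2$, Lemma 3 gives $\sup_{B_\eta}\tilde q=O_p(\delta_*^2)$. It also shows that $\sup_{B_\eta}\tilde\tau_n$ is below a constant $\Lambda$ with probability tending to one. The selected fits obey the same two bounds.

By (4), E1 and (2), there is $M$ such that $\tilde\tau_n>\Lambda$ everywhere outside $B_M$, with probability tending to one. On $B_M$ we have $q(\theta)\ge\|\theta\|^2/C$. Summing (3) over dyadic shells gives

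$$E\sup_{K\delta_*\le\|\theta\|\le M}\frac{|W_n(\theta)|}{\|\theta\|^2}\le\frac{C\,n^{-1/2}\sigma(K\delta_*)}{(K\delta_*)^2}\le\frac CK .$$

So, with probability close to one for large $K$, we have $\tilde q\ge K^2\delta_*^2/(2C)-O_p(\delta_*^2)$ on $K\delta_*\le\|\theta\|\le M$. The $O_p$ term does not depend on $K$. No fit in this region is selected when $K$ is large. □

**Proof of Lemma 6:** By Lemma 5 we may work on the event that all selected fits lie in $B_{K\delta}$, with $K$ as in Lemma 2(b). Its probability is close to one for large $K$.

Note that $(n\delta)^{-1/2}\le a_n/\delta$. For nonrandom $D\subset B_{K\delta}$ and bounded $\phi$, Lemma 4 therefore gives

$$\int_D\phi\,d(\hat\mu-\mu)=O_p\big(\gamma\sqrt{\alpha\mu(D)}\big),\qquad |\tilde\mu-\hat\mu|(B_{K\delta})=O_p(\alpha\varepsilon/\delta).\tag{6}$$

Also $k/N=\alpha(1+O(\gamma))$. By Lemma 3, $\bar\zeta_n(v)=(\tilde q(\delta v)-q(\delta v))/(\delta^2\gamma)$ is $O_p(1)$ uniformly on $B_K$.

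Let $\hat t=\tilde q(\theta_{(k)})$. By Lemma 2, the set $\{q\le t_\alpha+L\delta^2\gamma\}$ has $\mu$-mass at least $\alpha(1+L\gamma/C)$ for large $n$, with $C$ independent of $L$. Likewise $\{q\le t_\alpha-L\delta^2\gamma\}$ has mass at most $\alpha(1-L\gamma/C)$. By (6), for large $L$ and with probability close to one, the first set contains at least $k$ fits and the second fewer than $k$. Hence $\hat t-t_\alpha=O_p(\delta^2\gamma)$.

It follows that $\xi_n=(\hat t-t_\alpha)/(\delta^2\gamma)-\bar\zeta_n$ is $O_p(1)$ uniformly on $B_K$. A fit $\theta\in B_{K\delta}$ is selected if

$$q(\theta)<t_\alpha+\delta^2\gamma\,\xi_n(\theta/\delta),$$

and it is not selected if the reverse strict inequality holds.

(a) With probability close to one, the selected fits differ from the fits in $D_\alpha$ only within a nonrandom shell $|q-t_\alpha|\le L'\delta^2\gamma$. By Lemma 2(b) and (6), this shell has $\tilde\mu$-mass $O_p(\alpha\gamma)$. Therefore

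$$\frac kN\,T_n=\int_{D_\alpha}\theta\,d\tilde\mu+O_p(\alpha\delta\gamma).$$

By symmetry $\int_{D_\alpha}\theta\,d\mu=0$, so the integral is also $O_p(\alpha\delta\gamma)$ by (6).

(b) Fix $\eta>0$. By boundedness and equicontinuity, there are finitely many nonrandom continuous functions $\xi^l$ on $B_K$ with the following property. For large $n$, outside a further event of probability at most $\eta$, we have $\sup|\xi_n-\xi^l|<\eta$ for some $l$.

Let $D^l_\pm$ be the sets of Lemma 2(b) for the functions $\xi^l\pm\eta$. When $\sup|\xi_n-\xi^l|<\eta$, all fits in $D^l_-$ are selected and all selected fits lie in $D^l_+$. Moreover, $\mu(D_+^l\setminus D_-^l)\le C\eta\alpha\gamma$ for large $n$.

The sets $D_\pm^l\triangle D_\alpha$ are nonrandom, finite in number, and of $\mu$-mass $O(\alpha\gamma)$. By (6), replacing $\hat\mu$ by $\mu$ in the integral of a bounded function over them costs $O_p(\alpha\gamma^{3/2})$. Replacing $\tilde\mu$ by $\hat\mu$ anywhere in $B_{K\delta}$ costs $o_p(\alpha\gamma)$. Lemma 2(b) with $\phi(v)=v$ now gives

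$$\frac kN\,T_n=\int_{D_\alpha}\theta\,d\hat\mu+\alpha\delta^2\gamma\int\theta\,\xi^l(\theta/\delta)\,\Gamma_\alpha(d\theta)+O(\eta\alpha\delta\gamma)+o_p(\alpha\delta\gamma).$$

Replacing $\xi^l$ by $\xi_n$ costs another $O(\eta\alpha\delta\gamma)$. The constant part of $\xi_n$ contributes nothing, because $\Gamma_\alpha$ is symmetric. The rest is $-\zeta_n+o_p(1)$. Since $\eta$ is arbitrary, (b) follows. □

**Proof of Theorem 4:** At this model, $r(\theta)\sim N(0,1+\|\theta\|^2)$. Hence

$$q(\theta)=\tau^2(0)\|\theta\|^2,\qquad h_\theta(z)=(1+\|\theta\|^2)\,h\Big(\frac{r(\theta)}{\sqrt{1+\|\theta\|^2}}\Big),$$

and $h$ does not depend on $p$.

The normal direction of the hyperplane through $z_1,\dots,z_p$ is uniform in $\mathbb R^{p+1}$. So $\|\theta^*\|^2/(1+\|\theta^*\|^2)$ has the $\mathrm{Beta}(p/2,1/2)$ distribution function, which we call $F_p$. Thus $D_\alpha$ is the ball of squared radius $\beta/(1-\beta)$, where $F_p(\beta)=\delta^p$. The measure $\Gamma_\alpha$ is uniform on its boundary, with mass $(1-\beta)^2F_p'(\beta)/(\tau^2(0)F_p(\beta))$.

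Let $e=x/\|x\|$ and $t=y/\|x\|$, and take $p\ge2$. Given $z_1=z$, the normal direction is uniform in $z^\perp$. So $\theta^*=te+\theta_\perp$, where $\theta_\perp\perp e$ is symmetric and $\|\theta_\perp\|^2/(1+\|\theta^*\|^2)$ has distribution function $F_{p-1}$. It follows that

$$\varphi^{(1)}_\alpha(z)=e\,p\,t\,\frac{F_{p-1}(\beta-(1-\beta)t^2)}{F_p(\beta)},$$

$$\varphi_\alpha^{(2)}(z)=e\,\frac{\sqrt{\beta(1-\beta)}\,F_p'(\beta)}{\tau^2(0)F_p(\beta)}\,E\Big[\omega_1h\big(\sqrt{1-\beta}\,y+\sqrt\beta\,\|x\|\omega_1\big)\Big].$$

We have $F_p'(v)=(p/2)\,c_p\,v^{p/2-1}(1-v)^{-1/2}$, with $c_p\sim(2/\pi p)^{1/2}$. Therefore

$$c_pv^{p/2}\le F_p(v)\le c_pv^{p/2}(1-v)^{-1/2},$$

and the upper bound is asymptotically exact, uniformly on compact subsets of $(0,1)$. Hence $\beta\to\delta^2$ and $F_p'(\beta)/F_p(\beta)\sim p/(2\delta^2)$.

Since $E|\omega_1|\le p^{-1/2}$, we get $\|\varphi_\alpha^{(2)}\|\le C\sqrt p$. Also

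$$\|\varphi_\alpha^{(1)}\|\le Cp\,|t|\,\big(1-(1-\beta)t^2/\beta\big)_+^{(p-1)/2}\le C\sqrt p .$$

By rotational invariance, $V$ and $\Sigma$ are multiples of the identity. The trace of $\delta^2\Sigma$ is at most $\beta/(1-\beta)$, which gives the bound on $\Sigma$.

Finally, $\|x\|^2/p\to1$ in probability, and $\sqrt p\,\omega_1\to Z$ in distribution with bounded second moments. The function $h$ is bounded and continuous almost everywhere. The two formulas above therefore give $e'\varphi_\alpha/\sqrt p\to\chi_\delta(y)$ in probability. By bounded convergence, $v_p=P\|\varphi_\alpha\|^2/p\to E\chi_\delta(u)^2$. □
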